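# Error bounds for the whole solution set in convex polynomial set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the distance to the set of *all* weak solutions of a set optimization problem on $\mathbb R^n$, ordered by the nonnegative orthant of $\mathbb R^m$. The objective map is described by convex polynomials on a polytope, with any number of auxiliary variables, and no constraint qualification or strong convexity is assumed. We bound the $\gamma$-th power of the distance by a multiple of a gap function built from the signed distance. Let $d_1,\dots,d_m$ bound the degrees of the objectives, let $q=\sum_i(d_i-1)$, and let $E$ be the product of the degrees of the nonlinear constraints. In the vector approach, the best exponent $\gamma$ for this class is $E(1+q)$ in every dimension. In Kuroiwa's set approach, the dimension matters. Without nonlinear constraints the exponent $1+nq$ is valid, and it is optimal when $m\ge2$ and one objective is affine. With nonlinear constraints and $m\ge 2$, the best exponent is $E^{\lceil n/2\rceil}$ up to a factor which, for fixed degrees, is at most linear in $n$.

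**Key Words:** Error bound, set optimization, weakly minimal solution, gap function, coderivative, convex polynomial, Helly's theorem.

**Mathematics subject classifications (MSC 2020):** 49J53, 90C25, 90C29, 90C31

## 1 Introduction

An error bound converts a small residual into a small distance to a solution set. Let $X\subset\mathbb R^n$ be compact and let $\theta:X\to\mathbb R_+$ have a nonempty zero set $S$. We say that $\theta$ has an *error bound with exponent* $\gamma$ if there is $c>0$ such that
$$c\,d(x;S)^\gamma\le\theta(x)\quad\text{for all }x\in X.$$
The smaller $\gamma$ is, the stronger the bound. Hoffman's theorem [9] gives $\gamma=1$ for linear systems. For convex quadratic and convex polynomial systems larger exponents occur, see [1, 15, 19, 20].

Ha [5] studied error bounds for a set-valued objective under both the vector approach and Kuroiwa's set approach [11]. Those criteria concern one fixed level. The distance to the set of all efficient solutions is majorized by the distance to the solutions sharing a prescribed value, so the residual does not vanish at the other solutions. For the set approach, only sublevel sets are treated. This leaves a basic question: how far can an almost optimal point of a set optimization problem be from an optimal one?

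*The aim of this paper* is to answer it for maps of the form
$$F(x)=\{f(x,u)\mid (x,u)\in Z\},\qquad Z=\{z\in P\mid g_j(z)\le0,\ j=1,\dots,p\}\neq\emptyset. \tag{1}$$
Here $P\subset\mathbb R^n\times\mathbb R^{n'}$ is a polytope, $f=(f_1,\dots,f_m)$, and the ordering cone is $\mathbb R^m_+$. The functions $f_i$ and $g_j$ are convex polynomials of degrees at most $d_i$ and $e_j$. Each $d_i$ is $1$ or even, and each $e_j\geq 2$ is even. Put
$$E=\prod_{j=1}^p e_j,\qquad q=\sum_{i=1}^m(d_i-1),\qquad Q=q+\sum_{j=1}^p(e_j-1),$$
with $E=1$ if $p=0$.

Each approach has a natural gap function, whose zeros are exactly its weak solutions (Section 2.1). Fix $n$ and the degree bounds. Let $\Gamma_s$ (set approach) and $\Gamma_v$ (vector approach) be the infima of the exponents valid for every map (1) with these parameters. The constant $c$ may depend on the map, and $n'$ and $P$ are arbitrary.

Our *main results* are as follows.

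1. In the set approach with $p\ge1$ and $m\ge2$,
$$E^{\lceil n/2\rceil}\le\Gamma_s\le 1+2(n+1)Q\,E^{\lceil n/2\rceil}.$$
Thus $\Gamma_s^{1/n}\to\sqrt E$ as $n\to\infty$. The lower estimate already holds with two affine objectives.

2. In the set approach with $p=0$, we have $\Gamma_s\le1+nq$. Equality holds if $m\ge2$ and some $d_i$ equals $1$.

3. In the vector approach, $\Gamma_v=E(1+q)$ for all $n$, $m$ and $p$.

For example, with two affine objectives and a single convex quadratic constraint, the vector approach always admits the exponent $2$, whereas the set approach may require $2^{\lceil n/2\rceil}$. Each upper estimate comes from a lower bound on coderivatives which holds automatically for the maps (1).

Our *techniques* have two main ingredients. The first is to find a gap among the sizes of the Lagrange multipliers and to discard the multipliers below it. This recalls the layering of weights by Vavasis and Ye [18]. The second is a dimension count. If $k$ points of $F(x)$ are needed to certify that $x$ is almost minimal, they use up $k-1$ dimensions of the decision space. By Helly's theorem, only $\min\{k,n+1-k\}$ copies of the nonlinear constraints can then enlarge the error. This is the source of $n/2$.

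For vector problems, error bounds for the whole solution set were obtained by Deng and Yang [2] and by Liu, Ng and Yang [13] for linear objectives, and by Tanabe, Fukuda and Yamashita [17] under strong convexity. Han [6] characterizes linear error bounds for the gap function of [13]. For the set approach, a gap function of our type and an asymptotic error bound appear in [21]. Eichfelder, Quintana and Rocktäschel [3] reduced set problems to vector problems by taking several points of $F(x)$ at once, and we use their device. General effective Łojasiewicz inequalities such as [12] have exponents that grow exponentially with the number of all variables, auxiliary ones included. We know of no earlier explicit exponent for the solution set in the set approach.

Section 2 contains preliminaries. Section 3 treats the vector approach and proves the result on multipliers used for both approaches. Section 4 is devoted to the set approach.

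## 2 Preliminaries

### 2.1 Set-valued optimization problems

Let $F$ be given by (1), let $X$ be its domain and let $K=\mathbb R^m_+$. The set $X$ is compact and convex, and $F$ has compact values. We use the maximum norm on the image space and Euclidean norms elsewhere, unless indicated. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. The signed distance of Hiriart-Urruty [8] to $-K$ is then $\Delta_{-K}(y)=\max_i y_i$. For sets, $A\preceq B$ means $B\subset A+K$. The letters $c,C$ denote positive constants which depend only on the data and may change from line to line.

**Definition 2.1.** *Let $x\in X$.*

(i) *(Vector approach.) The point $x$ is weakly efficient, written $x\in S_v$, if there is $a\in F(x)$ such that no $y\in F(X)$ satisfies $y<a$.*

(ii) *(Set approach, cf. [7].) The point $x$ is weakly minimal, written $x\in S_s$, if no $x'\in X$ satisfies $F(x)\subset F(x')+\operatorname{int}K$.*

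Clearly $\emptyset\ne S_v\subset S_s$. The two gap functions are
$$\theta_s(x)=-\inf_{x'\in X}\ \sup_{a\in F(x)}\ \inf_{y\in F(x')}\Delta_{-K}(y-a),\qquad
\theta_v(x)=-\sup_{a\in F(x)}\ \inf_{y\in F(X)}\Delta_{-K}(y-a).$$
The inner expression in $\theta_s$ is the scalarizing function of [5] at the level $F(x)$. Equivalently, $\theta_s(x)$ is the supremum of the $\varepsilon$ such that $F(x')+\varepsilon\mathbf 1\preceq F(x)$ for some $x'\in X$. Both functions are nonnegative. By compactness, their zero sets are $S_s$ and $S_v$.

For $k\ge1$, let $Z_k$ be the set of all $z=(x,u^1,\dots,u^k)$ with $(x,u^l)\in Z$ for every $l$. The polytope $P_k$ is defined from $P$ in the same way.

### 2.2 Error bounds for convex polynomial systems

For a convex polynomial $h$, let $V_h$ be the subspace of those $v$ with $h(z+tv)=h(z)$ for all $z$ and $t$. Note that $\nabla h(z)\perp V_h$. The next two propositions are variants of estimates in [1, 19, 20]. We prove them because we need uniform constants. In this subsection, $P$ is any polytope.

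**Proposition 2.2.** *Let $h$ be a convex polynomial of degree at most $d$. There is $c>0$ such that, for all $w,z\in P$,*
$$h\Big(\frac{w+z}2\Big)\le\max\{h(w),h(z)\}-c\,d(w-z;V_h)^d. \tag{2}$$
*In particular, if $h(w)\le h(z)$, then*
$$\langle\nabla h(z),z-w\rangle\ge c\,d(w-z;V_h)^d. \tag{3}$$

*Proof.* We may assume $t:=d(w-z;V_h)>0$. Write $w-z\in tv+V_h$ with a unit vector $v\perp V_h$, and put $\varphi(s)=h(z+sv)-h(z)$. A finite convex function that is constant on one line is constant on every parallel line [16, Corollary 8.6.1]. Hence $\varphi$ is a nonzero polynomial.

By compactness in $(z,v)$, the largest coefficient of $\varphi$ in absolute value is bounded away from zero. Since $t\le\operatorname{diam}P$, equivalence of norms on polynomials gives $\max_{[0,t]}|\varphi|\ge ct^d$.

Let $M=\max\{\varphi(0),\varphi(t)\}$. The point $t/2$ is a convex combination of an endpoint of $[0,t]$ and a minimizer of $\varphi$ on $[0,t]$, with weight at least $1/2$ on the minimizer. Therefore
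$$M-\varphi(t/2)\ge\tfrac12\big(M-\min_{[0,t]}\varphi\big)\ge\tfrac12ct^d.$$
This is (2). The gradient inequality at $z$ then gives (3). $\square$

We use two forms of Hoffman's theorem. For a subspace $V$,
$$d(z;P\cap(w+V))\le C\,d(z-w;V)\quad\text{for all }z,w\in P. \tag{4}$$
For finitely many subspaces $V_i$, we have $d(v;\bigcap_iV_i)\le C\max_id(v;V_i)$ for all $v$.

**Proposition 2.3.** *Let $V$ be a subspace and let $h_1,\dots,h_p$ be convex polynomials of degrees at most $e_1,\dots,e_p$, with product $E$. Put $Y=\{z\in P\mid h_j(z)\le0\text{ for all }j\}$. There is $C$ such that*
$$d(z;Y\cap(w+V))^E\le C\,d(z-w;V)\quad\text{for all }z,w\in Y.$$

*Proof.* We use induction on $p$, the case $p=0$ being (4). We may take $w$ to be the point of $Y\cap(w+V)$ nearest to $z$. Put $R=\|z-w\|$, $\varepsilon=d(z-w;V)$ and $\delta_j=d(z-w;V_{h_j})$, and assume $R>0$.

The constraint $h_j\le0$ holds on all of $w+(V\cap V_{h_j})$. The induction hypothesis for this subspace and the other constraints gives
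$$R^{E/e_j}\le C(\varepsilon+\delta_j).$$
If $\delta_j\le\varepsilon$ for some $j$, we are done because $R$ is bounded.

Otherwise $\delta_j^{e_j}\ge cR^E$ for all $j$. By (2), the midpoint $z_1$ of $z$ and $w$ satisfies $h_j(z_1)\le-cR^E$ for all $j$. By (4), some $z_2\in P\cap(w+V)$ lies within $C\varepsilon$ of $z_1$. If $\varepsilon/R^E$ were smaller than a suitable constant, we would have $z_2\in Y$ and $\|z_2-z\|\le R/2+C\varepsilon<R$. This contradicts the choice of $w$. $\square$

### 2.3 Coderivatives and multipliers

We first normalize (1). If $g_j$ vanishes on $Z$, then (2) shows that $Z$ lies in a translate of $V_{g_j}$. We intersect $P$ with this translate and replace $g_j$ by $-1$. This changes neither $F$ nor the degree bounds. By averaging points of $Z$, we may therefore assume that some point of $P$ satisfies $g_j<0$ for all $j\le p$.

Let the affine inequalities $g_j\le0$, $p<j\le p'$, describe $P$, and put $e_j=1$ for these indices. The Kuhn–Tucker theorem [16, Theorems 28.2 and 28.3] now applies on $Z$ and on each $Z_k$.

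For $y\in F(x)$ and $\lambda\in K$, put
$$D^*F(x,y)(\lambda)=\{\xi\mid\langle\xi,x'-x\rangle\le\langle\lambda,y'-y\rangle\text{ for all }x'\in X,\ y'\in F(x')\}.$$
This is the coderivative of convex analysis of the convex map $F+K$. For $(x,u)\in Z$, we have $\xi\in D^*F(x,f(x,u))(\lambda)$ if and only if
$$(\xi,0)=\sum_i\lambda_i\nabla f_i(x,u)+\sum_{j\le p'}\nu_j\nabla g_j(x,u) \tag{5}$$
for some $\nu_j\ge0$ with $\nu_jg_j(x,u)=0$.

**Definition 2.4.** *A certificate of length $k$ at $x$ consists of $y^l\in F(x)$, $\lambda^l\in K$ and $\xi^l\in D^*F(x,y^l)(\lambda^l)$, $l=1,\dots,k$, with $\sum_l\|\lambda^l\|_1=1$. Its residual is $\|\sum_l\xi^l\|$. We denote by $\sigma_k(x)$ the infimum of these residuals.*

The function $\sigma_k$ is nonincreasing in $k$. A certificate with residual zero shows that $x\in S_s$. Indeed, for any $x'$ and any $y'^l\in F(x')$, it gives $\sum_l\langle\lambda^l,y'^l-y^l\rangle\ge0$.

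The next result is an argument of Ekeland type [4].

**Proposition 2.5.** *Let $(S,\theta,\sigma)$ be $(S_v,\theta_v,\sigma_1)$ or $(S_s,\theta_s,\sigma_n)$, and let $\gamma\ge1$. If*
$$\sigma(x)\ge c\,d(x;S)^{\gamma-1}\quad\text{whenever }x\in X,\ d(x;S)>0, \tag{6}$$
*then $\theta(x)\ge c\,2^{-\gamma}d(x;S)^\gamma$ for all $x\in X$.*

*Proof.* Let $r=d(x;S)/2>0$ and $\varepsilon>\theta(x)$. For $a\in F(x)$, consider the compact set
$$C_a=\{x'\in X\mid y\le a-\varepsilon\mathbf 1\text{ for some }y\in F(x')\}.$$
In the vector case, one of these sets is empty. In the set case, their intersection is empty. Hence there are points $a^l=f(x,u^l)$, $l=1,\dots,k$, with $\bigcap_lC_{a^l}=\emptyset$, and $k=1$ in the vector case.

Put $z=(x,u^1,\dots,u^k)$. The minimax theorem gives $\lambda^l\in K$ with $\sum_l\|\lambda^l\|_1=1$ such that
$$\Psi(z'):=\sum_l\langle\lambda^l,f(x',u'^l)\rangle\ge\Psi(z)-\varepsilon\quad\text{on }Z_k.$$
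Let $\hat z$ minimize $\Psi(z')+(\varepsilon/r)\|x'-x\|$ on $Z_k$. Then $\|\hat x-x\|\le r$, so $d(\hat x;S)\ge r$. Moreover, $\hat z$ minimizes $\Psi(z')-\langle\xi,x'\rangle$ on $Z_k$ for some $\xi$ with $\|\xi\|\le\varepsilon/r$. The Kuhn–Tucker conditions split into $k$ relations (5). They give a certificate at $\hat x$ with $\sum_l\xi^l=\xi$.

In the set case we shorten this certificate by rescaling the pairs $(\lambda^l,\xi^l)$. By Carathéodory's theorem, we may assume that the vectors $v_l=(\xi^l,\|\lambda^l\|_1)\in\mathbb R^{n+1}$ are linearly independent. If $k=n+1$, solve $\sum_lt_lv_l=(0,1)$. Some $t_l$ is negative, since $\hat x\notin S_s$. Move the coefficients from $\mathbf 1$ towards $t$ until one of them vanishes. This gives a certificate of length $n$ without increasing the residual.

In both cases, $cr^{\gamma-1}\le\sigma(\hat x)\le\varepsilon/r$. It remains to let $\varepsilon\downarrow\theta(x)$. $\square$

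## 3 Error bounds for the distance to the set of weakly efficient solutions

The result for the vector approach is the following.

**Theorem 3.1.** *Let $F$ be given by (1) and let $\gamma=E(1+q)$. There is $c>0$ such that $\sigma_1(x)\ge c\,d(x;S_v)^{\gamma-1}$ whenever $d(x;S_v)>0$, and*
$$c\,d(x;S_v)^\gamma\le\theta_v(x)\quad\text{for all }x\in X.$$

We state the main tool for $k$ copies, since it is needed in that form in Section 4. Let $\mathcal H_k$ be the indexed family of functions of $z=(x,u^1,\dots,u^k)$ consisting of the *objectives* $f_i(x,u^l)$ and the *constraints* $g_j(x,u^l)$, $j\le p'$. Write $d_h$ for the degree bound of $h\in\mathcal H_k$. Then $\sum_{h\in\mathcal H_k}(d_h-1)=kQ$.

By (5), a certificate of length $k$ at $x$ gives a point $z\in Z_k$ and multipliers $\nu_h\ge0$ such that
$$\sum_{h\text{ in the $l$-th copy}}\nu_h\nabla h(z)=(\xi^l,0,\dots,0),\qquad l=1,\dots,k. \tag{7}$$
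The multipliers of the objectives add up to $1$, and a constraint with a positive multiplier vanishes at $z$.

**Proposition 3.2.** *For each $k$ there is $\kappa\in\,]0,1[$ with the following property. Let $z$ and $(\nu_h)$ come from a certificate of length $k$ with residual at most $\tau$, where $\tau>0$. Let $\rho>0$, and let $\mathcal A\subset\mathcal H_k$ contain an objective and satisfy*
$$\nu_h\le\tau\ \text{ for }h\notin\mathcal A,\qquad\tau\le\kappa\,\nu_h\rho^{d_h-1}\ \text{ for }h\in\mathcal A. \tag{8}$$
*Put $V=\bigcap_{h\in\mathcal A}V_h$. Then there is $w\in Z_k$ such that*

(a) *$d(z-w;V)\le\rho$;*

(b) *the $x$-component of every point of $Z_k\cap(w+V)$ belongs to $S_s$, and to $S_v$ if $k=1$.*

*Proof.* Let $\mathcal O$ be the set of objectives in $\mathcal A$. Choose $w$ to minimize $\sum_{h\in\mathcal O}h$ over the points $z'\in Z_k$ with $h(z')\le h(z)$ for all $h\in\mathcal O$. No point of $Z_k$ is strictly better than $w$ in all objectives of $\mathcal O$. These objectives are constant on $w+V$, so the same is true of every point of $Z_k\cap(w+V)$. This gives (b).

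The constraints in $\mathcal A$ vanish at $z$, so $h(w)\le h(z)$ for every $h\in\mathcal A$. The vector $\zeta=\sum_{h\in\mathcal A}\nu_h\nabla h(z)$ is orthogonal to $V$. By (7) and (8), $\|\zeta\|\le C\tau$.

Suppose that $\delta:=d(z-w;V)>0$. There is $h\in\mathcal A$ with $d(z-w;V_h)\ge c\delta$. By (3), every term of $\langle\zeta,z-w\rangle$ is nonnegative, and
$$c\,\nu_h\delta^{d_h}\le\langle\zeta,z-w\rangle\le C\tau\delta\le C\kappa\,\nu_h\rho^{d_h-1}\delta.$$
Thus $(\delta/\rho)^{d_h-1}\le C\kappa$, where $C$ does not depend on $\kappa$ or on $\mathcal A$. If $C\kappa<1$, this is incompatible with $\delta>\rho$. $\square$

*Proof of Theorem 3.1.* Fix $r\in\,]0,1]$ and a certificate of length one at $x$. Start with
$$\mathcal A=\emptyset,\qquad\rho=r^E,\qquad\tau=1/(2m).$$
As long as some $h\in\mathcal H_1\setminus\mathcal A$ has $\nu_h>\tau$, perform the following step.

- Add $h$ to $\mathcal A$.
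- If $h$ is a constraint, replace $\rho$ by $\rho^{1/d_h}$.
- Replace $\tau$ by $\kappa\tau\rho^{d_h-1}$, using the current value of $\rho$.

During this process $\tau$ decreases, $\rho$ does not decrease, and $r^E\le\rho\le r$. So (8) holds at the end. An objective with multiplier at least $1/m$ belongs to $\mathcal A$. The final value of $\rho$ is $r^{E'}$, where $E'$ is the product of the degree bounds of the constraints outside $\mathcal A$.

Adding a constraint multiplies $\tau\rho$ by exactly $\kappa$. Adding $f_i$ multiplies it by at least $\kappa r^{E(d_i-1)}$. Hence at the end $\tau\rho\ge c\,r^{E(1+q)}$, and so $\tau\ge c\,r^{\gamma-1}$.

Suppose that the residual is at most $c\,r^{\gamma-1}$. Take $w$ and $V$ from Proposition 3.2. The constraints in $\mathcal A$ hold on all of $w+V$. Proposition 2.3 for the remaining nonlinear constraints gives
$$d(z;Z\cap(w+V))^{E'}\le C\rho=Cr^{E'}.$$
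The constant is uniform, since only finitely many subspaces $V$ occur. We have shown that
$$\sigma_1(x)<c\,r^{\gamma-1}\ \Longrightarrow\ d(x;S_v)\le Cr.$$
Enlarge $C$ so that $C\ge\operatorname{diam}X$ and take $r=d(x;S_v)/(2C)$. This proves (6), and Proposition 2.5 gives the error bound. $\square$

Our examples use a classical chain of polynomials, see [10] and [1, Example 3.1].

**Proposition 3.3.** *Let each of $D_1,\dots,D_N$ be $1$ or even. For $u\in[0,1]^N$, put $h_s(u)=u_s^{D_s}-u_{s-1}$, where $u_0=0$.*

(a) *If $\rho\in\,]0,1]$, $\varepsilon>0$ and $h(u)\le h(\rho\mathbf 1)-\varepsilon\mathbf 1$, then $\varepsilon\le C\rho^{1+\sum_s(D_s-1)}$.*

(b) *For each $a>0$ there are $0=\varepsilon_0<\varepsilon_1<\dots<\varepsilon_N<a/2$ such that $t^{D_s}-(t-\varepsilon_s)^{D_s}>\varepsilon_{s-1}$ for all $t\ge a$ and $s=1,\dots,N$.*

*Proof.* (a) By convexity, $D_s\rho^{D_s-1}(\rho-u_s)\ge\rho^{D_s}-u_s^{D_s}$. The right-hand side is at least $\varepsilon$ for $s=1$, and at least $\rho-u_{s-1}$ for $s>1$. Combine these inequalities with $\rho-u_N\le\rho$.

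(b) Take $\varepsilon_s=\eta M^s$ for $s\geq1$, with $M$ large and then $\eta$ small. $\square$

**Example 3.4.** Let $n=1$, let all variables range over $[0,1]$, and take the objectives $h_i(u)$ of Proposition 3.3 with $N=m$ and $D_i=d_i$. With $v_0=x$, impose
$$v_{j-1}^{e_j}\le v_j\quad(j=1,\dots,p),\qquad v_p\le u_i\quad(i=1,\dots,m).$$
Then $F(x)=\{h(u)\mid x^E\mathbf 1\le u\le\mathbf 1\}$. If $x>0$, part (b) shows that every point of $F(x)$ is strictly dominated by a point of $F(0)$. Hence $S_v=\{0\}$. Part (a) with $\rho=x^E$ gives $\theta_v(x)\le Cx^{E(1+q)}$. Adding unused coordinates, we conclude that $\Gamma_v=E(1+q)$ for every $n$.

## 4 Error bounds for the distance to the set of weakly minimal solutions

### 4.1 Upper estimates of the exponent

**Theorem 4.1.** *Let $F$ be given by (1). Put*
$$\gamma=1+nq\ \text{ if }p=0,\qquad\gamma=1+Q\sum_{k=1}^nk\,E^{\min\{k,n+1-k\}}\ \text{ if }p\ge1.$$
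*There is $c>0$ such that $\sigma_n(x)\ge c\,d(x;S_s)^{\gamma-1}$ whenever $d(x;S_s)>0$, and*
$$c\,d(x;S_s)^\gamma\le\theta_s(x)\quad\text{for all }x\in X.$$
*For $p\ge1$ one has $\gamma\le1+2(n+1)QE^{\lceil n/2\rceil}$.*

*Proof.* By Proposition 2.5, the error bound follows from the estimate of $\sigma_n$.

Let first $p=0$. The map $x\mapsto F(x)\times\dots\times F(x)$, with $n$ factors, has the form (1) with $nq$ in place of $q$. Its weakly efficient solutions belong to $S_s$. A certificate of length $n$ for $F$ gives a certificate of length one for this map, with the same residual. So Theorem 3.1 gives the result.

Now let $p\ge1$. Let $\kappa$ be valid in Proposition 3.2 for all $k\le n$, and let $N$ be the number of members of $\mathcal H_n$. Let $\kappa_1\in\,]0,1/(mn)[$ be a small constant, to be fixed in Step 2. For $r\in\,]0,1]$, put
$$\mu_k=\min\{k,n+1-k\},\qquad\rho_k=r^{E^{\mu_k}},\qquad\tau_0=1,\qquad\tau_k=\kappa_1\kappa^N\tau_{k-1}\rho_k^{kQ}.$$
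We prove by induction on $k=1,\dots,n$ that
$$\sigma_k(x)<\tau_k\ \Longrightarrow\ d(x;S_s)\le Cr. \tag{9}$$
For $k\ge2$, the induction hypothesis allows us to assume that
$$\sigma_{k-1}(x)\ge\tau_{k-1}. \tag{10}$$
Take a certificate of length $k$ with residual less than $\tau_k$, and let $z$ and $(\nu_h)$ be as in (7).

*Step 1: a gap among the multipliers.* Start with $\mathcal A=\emptyset$ and $\tau=\kappa_1\tau_{k-1}$. As long as some $h\notin\mathcal A$ has $\nu_h>\tau$, add it to $\mathcal A$ and replace $\tau$ by $\kappa\tau\rho_k^{d_h-1}$. At the end, (8) holds with $\rho=\rho_k$, and
$$\tau_k\le\tau\le\kappa_1\tau_{k-1}.$$
The set $\mathcal A$ contains an objective, since $\tau<1/(mn)$. Let $V$ and $w=(\bar x,\bar u^1,\dots,\bar u^k)$ be given by Proposition 3.2. Let $W\subset\mathbb R^n$ be the projection of $V$ onto the $x$-space.

*Step 2: $\dim W\le n+1-k$.* This is clear for $k=1$, so let $k\ge2$. Only finitely many subspaces $V$ occur. Hence every $v\in W$ is the $x$-component of some $\tilde v\in V$ with $\|\tilde v\|\le C\|v\|$.

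Multiply (7) by $\tilde v$. The members of $\mathcal A$ contribute nothing, and the other multipliers are at most $\tau$. Thus the orthogonal projection $\Pi$ onto $W$ satisfies
$$\|\Pi\xi^l\|\le C\tau,\qquad l=1,\dots,k.$$
Suppose that $\dim W^\perp\le k-2$. The system
$$\sum_l\beta_l(\xi^l-\Pi\xi^l)=0,\qquad\sum_l\beta_l\|\lambda^l\|_1=0$$
consists of at most $k-1$ independent linear equations, so it has a solution $\beta\ne0$. Normalize it so that all $|\beta_l|\le1$ and some $\beta_l=-1$.

Multiplying each pair $(\lambda^l,\xi^l)$ by $1+\beta_l$ gives a certificate of length $k-1$. Its residual is at most
$$\tau+\sum_l\|\Pi\xi^l\|\le C_1\tau\le C_1\kappa_1\tau_{k-1},$$
where $C_1$ depends only on the data. We fix $\kappa_1$ so that $C_1\kappa_1<1$. Then (10) is contradicted, which proves the claim.

*Step 3: Helly's theorem.* Let $V^l\subset\mathbb R^n\times\mathbb R^{n'}$ be the intersection of the spaces $V_{f_i}$ and $V_{g_j}$ over those functions whose $l$-th copy belongs to $\mathcal A$. If there are none, let $V^l$ be the whole space. Then
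$$V=\{(v,v^1,\dots,v^k)\mid(v,v^l)\in V^l\text{ for all }l\}.$$
Consider the convex sets
$$X_l=\{x'\in\bar x+W\mid(x',u')\in Z\cap((\bar x,\bar u^l)+V^l)\text{ for some }u'\}.$$
Each contains $\bar x$. A point of $\bigcap_lX_l$ is the $x$-component of a point of $Z_k\cap(w+V)$. By Proposition 3.2(b), it belongs to $S_s$.

Let $L\subset\{1,\dots,k\}$ with $|L|\le\mu_k$. Apply Proposition 2.3 to $P_k$, $V$ and the nonlinear constraints of the copies $l\in L$. It gives a point $z'\in P_k\cap(w+V)$ which satisfies these constraints and
$$\|z'-z\|^{E^{|L|}}\le C\rho_k\le Cr^{E^{|L|}}.$$
Hence there is a constant $C_2$ such that
$$B=\{x'\in\bar x+W\mid\|x'-x\|\le C_2r\}$$
is nonempty and meets $\bigcap_{l\in L}X_l$ for every such $L$.

Now take at most $\dim W+1$ of the sets $B,X_1,\dots,X_k$. If $B$ is not among them, they all contain $\bar x$. If it is, then at most $\min\{k,\dim W\}$ of the $X_l$ are among them. By Step 2 this number is at most $\mu_k$, so the chosen sets again have a common point. By Helly's theorem in $\bar x+W$, all the sets $B,X_1,\dots,X_k$ have a common point. This proves (9).

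Since $\tau_n=(\kappa_1\kappa^N)^nr^{\gamma-1}$, the estimate of $\sigma_n$ follows as in Theorem 3.1. Finally, the symmetry $k\mapsto n+1-k$ and $E\ge2$ give
$$\sum_kkE^{\mu_k}=\frac{n+1}2\sum_kE^{\mu_k}\le2(n+1)E^{\lceil n/2\rceil}.\qquad\square$$

**Corollary 4.2.** *Let $F$ and $\gamma$ be as in Theorem 4.1. Let $\tilde F$ be any map on $X$ with nonempty compact values, such that the Hausdorff distance between $F(x)$ and $\tilde F(x)$ is at most $\varepsilon$ for all $x$. Then every weakly minimal solution for $\tilde F$ lies within $C\varepsilon^{1/\gamma}$ of $S_s$.*

*Proof.* If $\theta_s(x)>2\varepsilon$, then $\tilde F(x)\subset\tilde F(x')+\operatorname{int}K$ for some $x'$. So the weakly minimal solutions for $\tilde F$ satisfy $\theta_s\le2\varepsilon$, and Theorem 4.1 applies. $\square$

**Remark 4.3.** In Theorems 3.1 and 4.1, polynomiality enters only through (2). They therefore hold for all differentiable convex functions which satisfy (2) with the corresponding exponents. This includes, with exponent $2$, the functions $\varphi(Bz)+\langle b,z\rangle$ with $\varphi$ differentiable and strongly convex on bounded sets, of the kind studied by Luo and Tseng [14].

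### 4.2 Lower estimates of the exponent

**Theorem 4.4.** *Let $m\ge2$, and number the objectives so that $d_m$ is the smallest degree bound.*

(a) *If $p\ge1$, then $\Gamma_s\ge E^{\lceil n/2\rceil}$. This holds already for affine objectives.*

(b) *If $p=0$, then $\Gamma_s\ge1+n\sum_{i<m}(d_i-1)$. In particular, $\Gamma_s=1+nq$ if $d_m=1$.*

The idea is to use the same nonlinear function for different purposes on different parts of the boundary of $F(x)$. Suppose that we are given:

- a polytope $X\subset\mathbb R^n$ and affine maps $\omega:X\to[0,\frac14]$, $a_l:X\to[0,\frac14]^N$ and $b_l:X\to[-\frac14,\frac14]^{m-1}$, for $l=1,\dots,k$;
- a set $U$ cut out of a polytope by $p$ convex polynomial inequalities of degrees at most $e_1,\dots,e_p$, and a linear map $T$ from its ambient space to $\mathbb R^N$;
- a map $h$ into $\mathbb R^{m-1}$ whose components are convex polynomials of degrees at most $d_1,\dots,d_{m-1}$.

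Put
$$H(A)=\{h(u)\mid u\in U,\ Tu\ge A\},\qquad G_l(x)=H(a_l(x))+b_l(x).$$
Sets in $\mathbb R^{m-1}$ are compared by means of the cone $\mathbb R^{m-1}_+$. We assume that there is $M_0$ such that, for all $A,A'\le\frac14\mathbf 1$,
$$H(A)\neq\emptyset\quad\text{and}\quad H(A')\preceq H(A)+M_0\|A-A'\|_\infty\mathbf 1. \tag{11}$$

**Proposition 4.5.** *There is a map $F$ of the form (1), with domain $X$, with the given degree bounds and with $f_m$ affine, which has the following properties.*

(a) *If $F(x')+\varepsilon\mathbf 1\preceq F(x)$ with $\varepsilon>0$, then $G_l(x')+\varepsilon\mathbf 1\preceq G_l(x)$ for all $l$.*

(b) *Let $\omega(x')<\omega(x)$ and $a_l(x')\le a_l(x)$ for all $l$. Suppose that for each $l$ and each $y\in H(a_l(x))$ there is $y'\in H(a_l(x'))$ with $y'\le y$ and $y'+b_l(x')<y+b_l(x)$. Then $x\notin S_s$.*

*Proof.* For $j=0,\dots,3k+1$, put $\beta_j=b_l$ if $j=3l$ with $1\le l\le k$, and $\beta_j=\omega\mathbf 1$ otherwise. For $\delta=(\delta_j)$ define, with componentwise maxima,
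$$A(x,\delta)=\max_l\Big\{a_l(x)+\Big(1-\frac{\delta_{3l-1}+\delta_{3l+1}}2\Big)\mathbf 1\Big\},\qquad B(x,\delta)=\max_j\{\beta_j(x)-\delta_j\mathbf 1\}.$$
Let $Z$ consist of all $(x,\alpha,\delta,u,b)$ with $x\in X$, $u\in U$ and
$$\omega(x)\le\alpha\le3k+1,\qquad|\alpha-j|\le\delta_j\le3k+1,\qquad Tu\ge A(x,\delta),\qquad B(x,\delta)\le b\le\mathbf 1.$$
The displayed conditions amount to finitely many linear inequalities. They imply $\delta_{3l-1}+\delta_{3l+1}\geq2$, and hence $A(x,\delta)\le\frac14\mathbf 1$. With $M=M_0+1$ and $M'=M(3k+3)$, take
$$f_i=h_i(u)+b_i+M\sum_j\delta_j-M'\alpha\quad(i<m),\qquad f_m=\alpha.$$

For $\alpha\in[0,3k+1]$, put $\delta(\alpha)=(|\alpha-j|)_j$, $\chi(\alpha)=M\sum_j|\alpha-j|-M'\alpha$ and
$$\Phi(x,\alpha)=H(A(x,\delta(\alpha)))+B(x,\delta(\alpha))+\chi(\alpha)\mathbf 1.$$
The maps $A$ and $B$ are $1$-Lipschitz in $\delta$ for the maximum norm. By (11) and the choice of $M$, we can lower $\delta$ to $\delta(\alpha)$ and adjust $u$ and $b$ without increasing any objective. Therefore
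$$F(x)+K=\bigcup_{\omega(x)\le\alpha\le3k+1}\big(\Phi(x,\alpha)\times\{\alpha\}\big)+K. \tag{12}$$
Also $\Phi(x,\alpha')\preceq\Phi(x,\alpha)+C|\alpha-\alpha'|\mathbf 1$. By the choice of $M'$, we have $\Phi(x,\alpha')\preceq\Phi(x,\alpha)$ whenever $\alpha'\ge\alpha$.

Let $I_l=[3l-1,3l+1]$. The $l$-th term of $A(x,\delta(\alpha))$ equals $a_l(x)-d(\alpha;I_l)\mathbf 1$. The bounds on $a_l$, $b_l$ and $\omega$ give three facts.

- If $\alpha\in I_l$, then $A(x,\delta(\alpha))=a_l(x)$.
- We have $B(x,\delta(3l))=b_l(x)$, and so $\Phi(x,3l)=G_l(x)+\chi(3l)\mathbf 1$.
- If $\alpha\notin I_l$, the index $j=3l$ attains the maximum in no component of $B(x,\delta(\alpha))$. Indeed, its term is less than $-3/4$, while the integer nearest to $\alpha$ gives at least $-3/4$.

(a) Let $y\in\Phi(x,3l)$. By (12), there are $\alpha'\le3l$ and $y'\in\Phi(x',\alpha')$ with $y'+\varepsilon\mathbf 1\le y$. By monotonicity of $\Phi$, we may take $\alpha'=3l$. The second fact now gives the assertion.

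(b) Let $\alpha\in[\omega(x),3k+1]$ and $y\in H(A(x,\delta(\alpha)))$. If $\alpha\in I_l$, take $y'$ from the hypothesis. If $\alpha$ lies in no $I_l$, take $y'=y$. In both cases $y'\in H(A(x',\delta(\alpha)))$.

By the third fact, each component of $B(x',\delta(\alpha))$ is attained either at an index with $\beta_j=\omega\mathbf 1$, or at $j=3l$ with $\alpha\in I_l$. In either case the hypotheses give a strict decrease, so
$$y'+B(x',\delta(\alpha))<y+B(x,\delta(\alpha)).$$
Since $\alpha>\omega(x')$, we can also decrease $\alpha$ slightly and keep the first $m-1$ objectives strictly smaller. By (12), $F(x)\subset F(x')+\operatorname{int}K$. $\square$

*Proof of Theorem 4.4.* (a) By adding an unused coordinate if necessary, it suffices to treat $n=2k-1$. Write $x=(s_1,\dots,s_k,t_1,\dots,t_{k-1})$, and put $s_0=0$ and $t_k=-\sum_{l<k}t_l$. Let $X$ be given by $0\le s_l\le1/8$ and $|t_l|\le1/8$ for $l=1,\dots,k$. Take
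$$\omega=s_k,\qquad a_l=(s_l,s_{l-1}),\qquad b_l=(t_l-s_{l-1})\mathbf 1,$$
$$U=\{(u_0,\dots,u_p)\in[0,1]^{p+1}\mid u_{j-1}^{e_j}\le u_j,\ j=1,\dots,p\},\qquad Tu=(u_0,u_p),\qquad h(u)=u_p\mathbf 1.$$
The least element of $H(A)$ is $\max\{([A_1]^+)^E,A_2\}\mathbf 1$, where $[t]^+=\max\{t,0\}$. So (11) holds. The least element of $G_l(x)$ is $(t_l+\psi_l)\mathbf 1$, where
$$\psi_l=[s_l^E-s_{l-1}]^+.$$

Suppose that $x$ is close to the origin and $s_k>0$. Then $\bar\psi=\frac1k\sum_l\psi_l>0$, because the vanishing of all $\psi_l$ would force $s_1=\dots=s_k=0$. Define $x'\in X$ by $s'=0$ and $t'_l=t_l+\psi_l-\bar\psi$. Proposition 4.5(b), with $y'=0$, shows that $x\notin S_s$.

Now take $t=0$ and $s_l=r^{E^{k-l}}$, with $r>0$ small. By the preceding paragraph, $d(x;S_s)\ge r$. At this point $\sum_l(t_l+\psi_l)=r^{E^k}$, while the same sum is nonnegative throughout $X$. Proposition 4.5(a), summed over $l$, gives $k\,\theta_s(x)\le r^{E^k}$. Hence no exponent smaller than $E^k$ is valid.

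(b) Take $k=n$, $X=[0,\frac14]^n$, $x_0=0$ and
$$\omega=x_n,\qquad a_l=x_l\mathbf 1,\qquad b_l=(-x_{l-1},0,\dots,0).$$
Let $U=[0,1]^{m-1}$, let $T$ be the identity, and put $h_i(u)=u_i^{d_i}-u_{i-1}$ with $u_0=0$. Condition (11) is seen by replacing $u$ with $\max\{u,A'\}$. We use Proposition 3.3 for the list $d_1,\dots,d_{m-1}$ repeated $n$ times.

Let $x>0$, and take the numbers $\varepsilon_s$ of Proposition 3.3(b) with $a=\min_lx_l$. Put $x'_l=x_l-\varepsilon_{l(m-1)}$. Given $l$ and $u\in U$ with $u\ge x_l\mathbf 1$, put $u'_i=u_i-\varepsilon_{(l-1)(m-1)+i}$. Then
$$u'\ge x'_l\mathbf 1,\qquad h(u')\le h(u),\qquad h(u')+b_l(x')<h(u)+b_l(x).$$
By Proposition 4.5(b), $x\notin S_s$. Thus $d(r\mathbf 1;S_s)\ge r$ for $0<r\le1/4$.

Suppose that $F(x')+\varepsilon\mathbf 1\preceq F(r\mathbf 1)$ with $\varepsilon>0$. By Proposition 4.5(a), there are $u^l\in U$ with $u^l\ge x'_l\mathbf 1$ and
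$$h(u^l)+b_l(x')\le h(r\mathbf 1)+b_l(r\mathbf 1)-\varepsilon\mathbf 1.$$
Since $x'_{l-1}\le u^{l-1}_{m-1}$ for $l\geq2$, the concatenated vector $(u^1,\dots,u^n)$ satisfies the hypothesis of Proposition 3.3(a) with $\rho=r$. Therefore
$$\theta_s(r\mathbf 1)\le Cr^{1+n\sum_{i<m}(d_i-1)}.$$
This proves the lower estimate. For $d_m=1$ it coincides with the upper estimate in Theorem 4.1. $\square$

**Remark 4.6.** We have not found the exact value of $\Gamma_s$ in every case. For $p\ge1$ and $m\geq2$, our two estimates differ by a factor of at most $1+2(n+1)Q$. For $p=0$ and $m\ge2$ with all $d_i>1$, they differ by a factor of less than $2$. For $m=1$ the two approaches coincide, and $\Gamma_s=Ed_1$.
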